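# How many noise covariates does it take to explain a network?

Claude

*Autonomous unpublished manuscript*

## Summary

Network-supervised dimension reduction looks for a linear projection of node covariates under which linked nodes are closer than unlinked ones. We ask when such a projection exists even though the covariates are unrelated to the network. For $n$ nodes, $p$ Gaussian covariates and independent edges of probability $q$, there is a sharp transition at an explicit value of $p/n$, about $0.807$ when $q=1/2$. Above it, some projection reproduces the adjacency matrix without a single error. Below it, every projection gets a positive fraction of the pairs wrong. The same value determines whether the maximum likelihood estimate exists in the logistic distance model. We also find the exact transition for a family of disassortative block models, and give two-sided bounds that allow the edge probabilities to depend on the covariates and on latent variables.

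*Some key words*: Dimension reduction; Maximum likelihood; Metric learning; Network; Phase transition.

## 1. Introduction

In many network studies each node carries a long list of attributes, and one hopes that these account for who is linked to whom. Let $W=(w_{ij})$ be the adjacency matrix of an undirected graph on $n$ nodes, let $X_i\in\mathbb R^p$ be the covariates of node $i$, and put $X_{ij}=X_i-X_j$. The network-supervised dimension reduction of Zhao et al. (2022) seeks $B\in\mathbb R^{p\times r}$ for which $\|B^TX_{ij}\|$ is smaller on linked pairs than on unlinked pairs. Metric learning has a similar aim (Xing et al., 2002). The error bounds of Zhao et al. vanish only if $p/n\to0$. This leaves open how large $p$ must be for the aim to be met exactly by covariates that are pure noise.

For independent observations the corresponding question is well understood. Cover (1965) showed that random labels become linearly separable when there are half as many parameters as observations, and Candès & Sur (2020) found the whole transition curve for Gaussian logistic regression. Sharp thresholds were recently obtained for fitting an ellipsoid through independent points (de la Cerda et al., 2026; Koehler & Sohn, 2026; Misiakiewicz & Wen, 2026), and for retrieving a perfect matching with an unconstrained bilinear form (Barnfield et al., 2026). None of these results covers our problem. Its $n(n-1)/2$ design points $X_{ij}X_{ij}^T$ come from only $n$ vectors and are not in general position, and its parameter $BB^T$ is positive semidefinite. For edge probability $1/2$, Cover's count rules out a perfect fit when $\lim p/n<2^{-1/2}$, while $p\ge n-1$ always suffices, by perturbing a regular simplex. We know of no sharper bounds.

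In this paper we locate the transition for every fixed edge probability, which is our first contribution. Our second is to show that the transition depends on the structure of the network as well as its density. The proofs rest on splitting any permutation-equivariant Lipschitz random matrix into a part with Gaussian entries and a part with a semicircular spectrum, and on a procedure that turns an approximate fit into an exact one. The closest work in method is that of Potechin & Xu (2026), who determined the Lovász number of a random graph by showing that certain graph matrices are freely independent. Other borrowed ideas are credited where they are used.

We use the following notation. The operator, Frobenius and largest-entry norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. For vectors, $\|\cdot\|_m$ is the $\ell_m$-norm and $\|\cdot\|=\|\cdot\|_2$. For random variables, $\|\cdot\|_{(m)}$ is the $L^m$-norm. We write $x_+$ and $x_-$ for positive and negative parts, and $A_+$ for the spectral positive part of a symmetric matrix. The $n\times n$ identity and all-ones matrices are $I$ and $J$, and $\Phi$ is the standard normal distribution function.

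## 2. Perfect fit of a network

### 2.1. Notation and background

Throughout, $p/n\to\gamma\in(0,1)$ and $y_{ij}=2w_{ij}-1$. Call the data *separable* if, with probability tending to one, there are a matrix $B$ and a number $t$ such that
$$
y_{ij}\,(t-\|B^TX_{ij}\|^2)>0\qquad(i\ne j). \tag{1}
$$
Call them *strongly overlapping* if there is $c>0$ such that, with probability tending to one, every $(B,t)\ne(0,0)$ makes the left side of (1) negative for at least $cn^2$ pairs. We allow every $r\le p$ and every normalization $B^TAB=I_r$, so these notions concern all projections and not one estimator.

Let $\xi$ be standard normal, and let $\zeta$ have the semicircular density $(4-x^2)^{1/2}/(2\pi)$ on $[-2,2]$. Define
$$
h(u,v)=\min_b\{uE(\xi-b)_+^2+vE(\xi+b)_+^2\},\qquad h(q)=h(q,1-q),
$$
$$
\Psi(\gamma)=\max_x\{\gamma E(\gamma^{1/2}\zeta+x)_+^2-x^2\}. \tag{2}
$$
Taking $b=0$ shows that $0<h(u,v)\le(u+v)/2$. The objective in (2) is strongly concave, and its maximizer satisfies
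$$
x_\gamma=\gamma E(\gamma^{1/2}\zeta+x_\gamma)_+. \tag{3}
$$
Since $\Psi(\gamma)=\gamma\max_u\{\gamma E(\zeta+u)_+^2-u^2\}$, the function $\Psi$ is continuous and strictly increasing. Taking $u=2$, and dropping the positive part, give $5\gamma^2-4\gamma\le\Psi(\gamma)\le\gamma^2$. Thus $\Psi$ maps $(0,1)$ onto itself.

**Theorem 1.** *Let the $X_i$ be independent $N(\mu,\Sigma)$ vectors with $\Sigma$ nonsingular. Let the $w_{ij}$ $(i<j)$ be independent ${\rm Ber}(q)$ variables, independent of the covariates, with $q\in(0,1)$ fixed.*

*(i) If $\Psi(\gamma)>h(q)$, the data are separable.*

*(ii) If $\Psi(\gamma)<h(q)$, the data are strongly overlapping.*

The projection in (i) necessarily has rank of order $n$. Indeed, $N$ quadratic polynomials in $m\le N$ variables have at most $(8eN/m)^m$ strict sign patterns (Warren, 1968). Projections with $r=o(n)$ therefore reproduce only $\exp\{o(n^2)\}$ graphs.

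### 2.2. Connections to logistic regression

Consider the working model
$$
{\rm logit}\{{\rm pr}(w_{ij}=1)\}=t-\|B^TX_{ij}\|^2,\qquad B\in\mathbb R^{p\times p},\quad t\in\mathbb R. \tag{4}
$$

**Corollary 1.** *In the setting of Theorem 1, the probability that the maximum likelihood estimate in (4) exists tends to one if $\Psi(\gamma)<h(q)$, and to zero if $\Psi(\gamma)>h(q)$.*

If $BB^T$ is replaced by an arbitrary symmetric matrix, (4) becomes an ordinary logistic regression with about $\gamma^2$ parameters per observation.

**Proposition 1.** *If $\|B^TX_{ij}\|^2$ is replaced by $X_{ij}^TMX_{ij}$, with $M$ ranging over all symmetric matrices, then Theorem 1 holds with $\gamma^2$ in place of $\Psi(\gamma)$.*

The function $h(q)$ is the boundary of Candès & Sur (2020) for responses independent of the covariates. The dependence between pairs therefore does not move the unconstrained transition.

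In ellipsoid fitting, semidefiniteness halves the effective number of parameters. That rule would suggest $\gamma^2/2$ in place of $\Psi(\gamma)$, and hence no transition below $\gamma=1$ when $q=1/2$. It corresponds to setting $x=0$ in (2). The extra maximization arises because adding a multiple of $I$ to a Gram matrix shifts all squared distances equally.

### 2.3. Application to networks with communities

Zhao et al. (2022) reported that their method can do poorly when links between communities are more likely than links within them. Such networks can also be harder to fit with noise.

**Theorem 2.** *Let the covariates be as in Theorem 1. Independently of them, let $W$ follow a stochastic block model with two equally likely communities and with edge probabilities $q$ within and $1-q$ between communities, where $0<q<1/2$.*

*(i) If $\Psi(\gamma)>1-h(q)$, the data are separable.*

*(ii) If $\Psi(\gamma)<1-h(q)$, the data are strongly overlapping.*

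All these networks have density $1/2$, yet their critical ratio tends to one as $q\to0$.

## 3. Asymptotics for general networks

We now allow informative covariates and latent dependence. Let $X$ be the $n\times p$ matrix with rows $X_i^T$.

**Assumption 1.** The covariates are $X_i=\mu_{C_i}+\epsilon_i$. The labels $C_i$ are independent draws from a fixed distribution with support $\{1,\ldots,k\}$. The $\epsilon_i$ are independent $N(0,\Sigma)$ vectors, independent of the labels, with $\Sigma$ nonsingular.

**Assumption 2.** Given $X$ and some latent variables $\Xi$, the $w_{ij}$ $(i<j)$ are independent ${\rm Ber}(\theta_{ij})$ variables, where $q_0\le\theta_{ij}\le q_1$ for constants $0<q_0\le q_1<1$.

Subject to these bounds, $\theta_{ij}$ may be any function of $(X,\Xi)$. This includes the generalized graphon model of Zhao et al. (2022), with no restriction on its network effect.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

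*(i) If $\Psi(\gamma)>h(q_1,1-q_0)$, the data are separable.*

*(ii) If $\Psi(\gamma)<h(q_0,1-q_1)$, the data are strongly overlapping.*

Theorem 1 is the case $k=1$, $q_0=q_1$. Since $h(q_1,1-q_0)<1$, every model covered by Theorem 3 is separable at some ratio $\gamma<1$. The two bounds do not meet when $q_0<q_1$, and we do not determine the exact transition for general heterogeneous networks. Nor do we treat densities that vanish with $n$.

## 4. Numerical values

Table 1 evaluates the formulae at the six densities used in the data analysis of Zhao et al. (2022). No simulation is involved. For comparison, the block model of Theorem 2 with $q=0.1$ has critical ratio about $0.92$.

Table 1. *Critical values of $p/n$*

| Density $q$ | 0.5 | 0.3 | 0.1 | 0.05 | 0.03 | 0.01 |
|---|---|---|---|---|---|---|
| $h(q)$ | 0.500 | 0.447 | 0.256 | 0.164 | 0.116 | 0.052 |
| Projections, Theorem 1 | 0.81 | 0.77 | 0.62 | 0.51 | 0.44 | 0.30 |
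| Symmetric forms, Proposition 1 | 0.71 | 0.67 | 0.51 | 0.41 | 0.34 | 0.23 |

## Supplementary Material

### S1. Preliminaries

Invertible linear changes of the covariates do not affect the problem. We may thus assume that $\Sigma=I_p$ and that $\mu_1,\ldots,\mu_k$ vanish outside the first $k$ coordinates. The remaining $p-k$ columns of $X$ form a standard normal matrix $X_0$. Let $P$ be the projection onto its column space, and put $\gamma_n=(p-k)/n$.

Generate the network as $w_{ij}=1\{\Phi(g_{ij})\le\theta_{ij}\}$. Here $G=(g_{ij})$ is symmetric with zero diagonal, and its entries above the diagonal are independent standard normal variables, independent of $(X,\Xi)$. Write $\omega=(G,X_0)$.

Let $\mathcal G$ be the event that the least singular value of $X_0$ is at least $(1-\gamma^{1/2})n^{1/2}/2$. Its complement has exponentially small probability. The identities $(I-P')P=(I-P')(X_0-X_0')X_0^{\dagger}$ and $\|P-P'\|_F^2=2\|(I-P')P\|_F^2$, where $\dagger$ denotes the pseudoinverse, show that $n^{1/2}P$ is $C$-Lipschitz on $\mathcal G$. All Lipschitz constants of matrices refer to the Frobenius norm.

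Call a symmetric $n\times n$ matrix $U(\omega)$ *$L$-regular* if it is $L$-Lipschitz and equivariant. Equivariance means that relabelling the nodes relabels $U$, while permuting the columns of $X_0$ leaves $U$ unchanged. A matrix that is Lipschitz only on $\mathcal G$ is tacitly redefined elsewhere, by Kirszbraun's extension theorem followed by averaging over permutations. All moments and Lipschitz constants below are polynomially bounded in $n$, so this changes our estimates by exponentially small terms.

Put $\langle U,V\rangle_n=n^{-2}E\,{\rm tr}(UV)$, with norm $\|U\|_n$. We use Gaussian concentration, and the inequality (Pisier, 1986)
$$
\|f-Ef\|_{(m)}\le C_m\big\|\,\|\nabla f\|\,\big\|_{(m)},\qquad C_2=1, \tag{S1}
$$
for Lipschitz functions $f$ of a standard normal vector.

Let $g$ be standard normal and independent of $\xi$, and define
$$
\pi(x,g)=x_+1\{\Phi(g)\le q_0\}-x_-1\{\Phi(g)>q_1\}.
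$$
For $\mathcal B$ equal to $\mathbb R$, $[0,\infty)$ or $\{0\}$, let $e(\mathcal B)$ be the infimum of $E(\xi-f)^2$ over
$$
f=\pi(\xi-b',g)+b,\qquad b'\in\mathbb R,\quad b\in\mathcal B,\quad Ef=0. \tag{S2}
$$
The following result, proved in §§S2–S4, supplies both the fits and the obstructions.

**Proposition S1.** *In each case below there are constants $0<\kappa\le\Lambda'$ with the following property. With probability tending to one there exist $b\in\mathcal B$ and symmetric matrices $\Omega,K$ such that $\Omega_{ii}=0$, $\kappa\le y_{ij}\Omega_{ij}\le\Lambda'$ for $i\ne j$, and the stated conclusion holds.*

*(i) If $e(\mathcal B)<\Psi(\gamma)$, then $K=PKP\succeq0$ and $\|\Omega+bJ+aI-K\|_{\max}<\kappa/2$ for some $a$.*

*(ii) If $e(\mathcal B)<1-\Psi(\gamma)$, then $PKP\preceq0$, $\|K\|_{\rm op}\le\Lambda'n^{1/2}$ and $\|\Omega+bJ-K\|_F=o_p(n)$.*

### S2. Decomposition of regular matrices

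The next proof uses graph matrices (Ahn et al., 2016) and a count of first and last occurrences in the manner of Hsieh et al. (2023). Gaussian limits for graph polynomials appear in Jones & Pesenti (2024), and semicircular limits for particular families of graph matrices in Potechin & Xu (2026) and de la Cerda et al. (2026).

**Lemma S1.** *Fix $L$ and $\varepsilon>0$, and let $U$ be $L$-regular with $\|U\|_n$ bounded. Every subsequence has a further subsequence along which*
$$
\limsup\|U-(a_In^{1/2}I+a_JJ+Z+Y)\|_n\le\varepsilon .
$$
*Here $a_I,a_J$ are constants and the four terms are asymptotically orthogonal. The matrices $Z,Y$ are symmetric and equivariant with zero diagonal, and for some $s_Z,s_Y\ge0$ the following hold.*

*(i) The entry $Z_{12}$ is independent of $g_{12}$, and its moments converge to those of $s_Z\xi$.*

*(ii) For every $m\ge1$,*
$$
n^{-1}E\,{\rm tr}(n^{-1/2}Y)^m\to E(s_Y\zeta)^m,\qquad n^{-1}E\,{\rm tr}(n^{-1/2}PYP)^m\to\gamma E(s_Y\gamma^{1/2}\zeta)^m .
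$$

*Proof.* **Step 1: expansion.** The diagonal entries of $U$ have a common mean and variance at most $L^2$. They give the multiple of $I$, with error $o(1)$.

Call the nodes and the columns of $X_0$ *indices*, of two types. Each coordinate of $\omega$ sits on an edge joining two nodes, or a node and a column. A *diagram* $\alpha$ is a finite graph with vertices and edges of these types and a positive integer $d_e$ on each edge. It has two distinct ordered terminals of node type, and a set $I_\alpha$ of interior vertices, none of them isolated. For $i\ne j$ put
$$
m_\alpha(i,j)=n^{-|I_\alpha|/2}\sum_\phi\prod_eH_{d_e}(\omega_{\phi(e)}).
$$
Here the $H_d$ are the orthonormal Hermite polynomials, and $\phi$ ranges over type-preserving injections into the indices that send the terminals to $i,j$. Each $\phi$ defines a *copy* of $\alpha$. Nonisomorphic diagrams give orthogonal variables, and $Em_\alpha(1,2)^2$ has a finite positive limit.

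By equivariance, the Hermite expansion of $U_{ij}$ is $\sum_\alpha c_\alpha m_\alpha(i,j)$. Since $E\|\nabla U_{ij}\|^2\le L^2$, the terms of degree above $L^2/\varepsilon^2$ have total variance at most $\varepsilon^2$, and we discard them. Finitely many bounded coefficients remain, which we may assume converge. The edgeless diagram gives $a_JJ$.

**Step 2: negligible diagrams.** Call a connected component of the graph induced on $I_\alpha$ a *branch*. We claim that $c_\alpha\to0$ if some branch is not adjacent to both terminals. Suppose that it is not adjacent to the second.

Split the indices of each type into halves $A$ and $A^c$, with node $1$ in $A^c$. For a node $j\in A^c\setminus\{1\}$, restrict the sum $m_\alpha(1,j)$ to copies that place this branch in $A$ and all other vertices in $A^c$. The restricted sum factorizes as $\varphi\psi_j$, and both factors have bounded second moments. The vector $\psi$ depends only on edges inside $A^c$, while $\varphi$ is centred and independent of those edges. Conditioning on those edges and applying (S1) gives
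$$
\Big|E\Big(\varphi\sum_jU_{1j}\psi_j\Big)\Big|\le L\|\varphi\|_{(2)}(E\|\psi\|^2)^{1/2}=O(n^{1/2}).
$$
All copies have the same correlation with $U_{1j}$, and a positive fraction of them have been retained. The left side is therefore at least a constant times $n|c_\alpha|$, which proves the claim.

Among the remaining diagrams with at least one edge, let $Z$ collect those with exactly one branch and no edge between the terminals. Let $Y$ collect the rest. Both classes are closed under exchanging the terminals, so $Z$ and $Y$ are symmetric.

**Step 3: proof of (i).** The variable $g_{12}$ does not occur in $Z_{12}$. Expand $EZ_{12}^m$ over $m$-tuples of copies. In a nonzero term every edge, and hence every interior index, occurs in at least two copies. By the normalization, only terms in which each interior index occurs exactly twice survive in the limit. Two copies that share an interior index then share all edges at that index. Their interiors are connected, so they have the same image. The copies thus form edge-disjoint pairs, which gives Wick's formula for the moments.

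**Step 4: proof of (ii).** Every diagram in $Y$ has two properties:

(a) it is connected, and remains so after either terminal is deleted;

(b) no interior vertex separates its terminals.

The same holds for $X_0$ and $X_0^T$, viewed as single edges with terminals of different types. Consider $n^{-1-m/2}E\,{\rm tr}$ of a product of $m$ factors from $Y,X_0,X_0^T$. A term in its expansion consists of $m$ copies, the $l$th running from $i_{l-1}$ to $i_l$ with interior $I_l$, where $i_m=i_0$. Its normalization is $n^{-\nu}$, with $\nu=1+\sum_l(|I_l|+1)/2$.

Among indices other than $i_0$, let $\mathcal F_l$ and $\mathcal L_l$ be those that occur for the first and for the last time in copy $l$. Then $i_{l-1}\notin\mathcal F_l$ and $i_l\notin\mathcal L_l$. In a nonzero term every edge is repeated, so $\mathcal F_l$ and $\mathcal L_l$ are disjoint and nonadjacent in copy $l$. By connectedness they cannot cover that copy. Hence $|\mathcal F_l|+|\mathcal L_l|\le|I_l|+1$, and the number of distinct indices satisfies
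$$
1+\tfrac12\sum_l(|\mathcal F_l|+|\mathcal L_l|)\le\nu .
$$
Only terms with equality survive. In these, each copy has exactly one vertex outside $\mathcal F_l\cup\mathcal L_l$, and by (b) it is a terminal. By (a), either $\mathcal F_l$ contains all vertices of the copy except $i_{l-1}$, or $\mathcal L_l$ contains all except $i_l$. Call the copy *opening* or *closing* accordingly. The first copy is opening and the last is closing.

Let $l+1$ be the first closing copy. Copies $1,\ldots,l$ form a chain, meeting only at consecutive terminals. Each edge of copy $l+1$ touches $\mathcal L_{l+1}$ and must be repeated, so it lies in the chain. Each edge of the chain that touches $\mathcal L_{l+1}$ must likewise lie in copy $l+1$.

Since $i_l\in\mathcal L_{l+1}$ and $i_0\notin\mathcal L_{l+1}$, every path in the chain from $i_l$ to $i_0$ meets $i_{l+1}$. By (b), $i_{l+1}=i_j$ for some $j<l$. If $j<l-1$, then $i_{l-1}$ would separate the terminals of copy $l+1$. Thus $i_{l+1}=i_{l-1}$, and (a) gives $\mathcal F_l=\mathcal L_{l+1}$. Copies $l$ and $l+1$ therefore have the same image, and their edges occur nowhere else. Deleting them preserves equality in the count.

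By induction, the surviving terms correspond to noncrossing pairings of the factors. A pair $YY$ contributes $s_Y^2=\lim EY_{12}^2$, a pair $X_0X_0^T$ contributes $\gamma$, and a pair $X_0^TX_0$ contributes $1$. The terminal types exclude other pairs. The limit is thus unchanged if $Y$ is replaced by $s_YG$.

Outside an exponentially unlikely event, the nonzero spectrum of $X_0X_0^T/n$ lies in a fixed compact subset of $(0,\infty)$, so $P$ is uniformly approximated by polynomials in that matrix. Hölder's inequality for traces extends the comparison to products of $P$ and $Y$. Finally, adding a negligible independent diagonal makes $G$ orthogonally invariant. The semicircle law for $G$ and for its compression to the range of $P$ gives (ii). $\square$

### S3. Approximate solutions

We treat the two cases of Proposition S1 together. For $\Lambda\ge1$ put
$$
l_0(g)=-\Lambda1\{\Phi(g)>q_1\},\qquad u_0(g)=\Lambda1\{\Phi(g)\le q_0\}.
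$$
Let $\mathcal C_0$ consist of the symmetric matrices $\Omega+bJ+an^{1/2}I$ with
$$
\Omega_{ii}=0,\qquad l_0(g_{ij})\le\Omega_{ij}\le u_0(g_{ij}),\qquad b\in\mathcal B\cap[-\Lambda,\Lambda],
$$
where $|a|\le\Lambda$ in case (i) and $a=0$ in case (ii). Let
$$
\mathcal K_0=\begin{cases}\{K:0\preceq K\preceq\Lambda n^{1/2}P\}&\text{in case (i)},\\ \{K:PKP\preceq0,\ \|K\|_{\rm op}\le\Lambda n^{1/2}\}&\text{in case (ii)},\end{cases}
$$
and define
$$
\eta_0(U)=n^{-2}E\max_{\Gamma\in\mathcal C_0,\,K\in\mathcal K_0}{\rm tr}\{U(\Gamma-K)\}.
$$

**Lemma S2.** *There are $\Lambda,c>0$ such that, for every fixed $L$ and every $L$-regular $U$ with $\|U\|_n$ bounded, $\eta_0(U)\ge2c\|U\|_n-o(1)$.*

*Proof.* The functional $\eta_0$ is positively homogeneous and $C\Lambda$-Lipschitz for $\|\cdot\|_n$. By Lemma S1 it suffices to treat $U=a_In^{1/2}I+a_JJ+Z+Y$, with constants that do not depend on the decomposition. Normalize so that $a_I^2+a_J^2+s^2=1$, where $s^2=s_Z^2+s_Y^2$.

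Put $e_2=1-\Psi(\gamma)$ in case (i) and $e_2=\Psi(\gamma)$ in case (ii). Choose $f$ in (S2) with $e_1=E(\xi-f)^2<1-e_2$. Let $\Gamma$ be $s_ZbJ$ plus the zero-diagonal matrix with entries $\pi(Z_{ij}-s_Zb',g_{ij})$. By Lemma S1(i), $\|Z-\Gamma\|_n^2\to s_Z^2e_1$, and $\Gamma$ is asymptotically orthogonal to $n^{1/2}I$ and $J$.

Clip the eigenvalues of $Y$ at $\pm3s_Yn^{1/2}$. By Lemma S1(ii) this changes $Y$ by $o(1)$ in $\|\cdot\|_n$. Put $A=s_Yx_\gamma n^{1/2}I-Y$ and $A^+=(PAP)_+$. Lemma S1(ii), (2) and (3) give
$$
\|A\|_n^2\to s_Y^2(1+x_\gamma^2),\qquad \langle A^+,n^{1/2}I\rangle_n\to s_Yx_\gamma,
$$
$$
\langle A,A^+\rangle_n=\|A^+\|_n^2\to s_Y^2\{\Psi(\gamma)+x_\gamma^2\}.
$$
Set $V=s_Yx_\gamma n^{1/2}I-A^+$ in case (i) and $V=A^+-A$ in case (ii). In both cases $\|Y-V\|_n^2\to s_Y^2e_2$, and $V$ is asymptotically orthogonal to $n^{1/2}I$. It is also asymptotically orthogonal to $J$, since $\|V\|_{\rm op}\le Cs_Yn^{1/2}$.

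Let $T_1=(\Gamma+V)/s$, with $T_1=0$ if $s=0$. By the Cauchy–Schwarz inequality,
$$
\liminf\langle U,T_1\rangle_n\ge s-s_Ze_1^{1/2}-s_Ye_2^{1/2}\ge s\{1-(e_1+e_2)^{1/2}\}.
$$
Let $T_2$ be the zero-diagonal matrix with entries $\pi({\rm sgn}\,a_J,g_{ij})$, plus ${\rm sgn}(a_I)n^{1/2}I$ in case (i) or ${\rm sgn}(a_I)n^{1/2}(I-P)$ in case (ii). Then
$$
\liminf\langle U,T_2\rangle_n\ge\min(q_0,1-q_1)|a_J|+(1-\gamma)|a_I|-2s .
$$
The larger of these two bounds is at least $3c$, for some $c>0$ depending only on $e_1+e_2,q_0,q_1,\gamma$.

For large $\Lambda$, both $T_1$ and $T_2$ belong to $\mathcal C_0-\mathcal K_0$ once the entries $\pi(Z_{ij}-s_Zb',g_{ij})/s$ are truncated at $\pm\Lambda$. The limiting cost of truncation is at most $\|(|\xi-b'|-\Lambda)_+\|_{(2)}$, which is less than $c$ for large $\Lambda$. $\square$

We next smooth the sets and add margins. Choose Lipschitz functions with $l_0\le l_1\le0\le u_1\le u_0$. Let $\chi$ be a Lipschitz function with $|\chi|\le1$ that is positive where $\Phi(g)<q_0$, negative where $\Phi(g)>q_1$, and zero elsewhere. For $0<\delta\le1$, define $\mathcal C$ like $\mathcal C_0$, with endpoints $l=l_1+\delta\chi$ and $u=u_1+\delta\chi$. Put $\mathcal K=\mathcal K_0+\delta n^{1/2}P$ in case (i) and $\mathcal K=\mathcal K_0$ in case (ii).

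We can arrange that $\|l-l_0\|_{(2)}+\|u-u_0\|_{(2)}+\delta\le c$. The functional $\eta$ defined from $\mathcal C$ and $\mathcal K$ then satisfies
$$
\eta(U)\ge c\|U\|_n-o(1) \tag{S3}
$$
for all $U$ as in Lemma S2.

**Lemma S3.** *There are $C$ and $\rho<1$ such that, for every fixed $j$, there exist $C(j+1)$-regular matrices $\Gamma_j\in\mathcal C$ and $K_j\in\mathcal K$ with $\limsup\|\Gamma_j-K_j\|_n\le C\rho^j$.*

*Proof.* Let $\mathcal A$ be the set of symmetric matrices with $\|A\|_{\rm op}\le2\Lambda n^{1/2}$, which contains $\mathcal K$. Writing $\Pi$ for Frobenius projection, start from $A_0=0$ and set
$$
K_j=\Pi_{\mathcal K}A_j,\qquad\Gamma_j=\Pi_{\mathcal C}A_j,\qquad A_{j+1}=\Pi_{\mathcal A}\{(K_j+\Gamma_j)/2\}.
$$

We first bound the Lipschitz constants. Fix $A\in\mathcal A$. The residual $A-\Pi_{\mathcal C}A$ minimizes $\|R-A\|_F^2/2+\max_{\Gamma\in\mathcal C}{\rm tr}(R\Gamma)$ over $R$. The part of this objective that depends on $G$ is
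$$
\sum_{i\ne i'}\{u(g_{ii'})(R_{ii'})_+-l(g_{ii'})(R_{ii'})_-\}.
$$
Replacing $G$ by $G'$ changes it by a $C\|G-G'\|_F$-Lipschitz function of $R$. By strong convexity, $\Pi_{\mathcal C}A$ is $C$-Lipschitz in $G$.

Rotation through the principal angles gives an orthogonal $Q$ with $P'=QPQ^T$ and $\|Q-I\|_F\le2^{1/2}\|P-P'\|_F$. Since $\Pi_{\mathcal K'}A=Q\,\Pi_{\mathcal K}(Q^TAQ)Q^T$, and $A$ and its projections have operator norm at most $2\Lambda n^{1/2}$, the matrix $\Pi_{\mathcal K}A$ is $C$-Lipschitz in $X_0$ on $\mathcal G$. Projections are nonexpansive in $A$, so each iteration adds at most a constant to the Lipschitz constants.

We now prove convergence. Put $U_1=A_j-K_j$, $U_2=A_j-\Gamma_j$ and $f_j=\|U_1\|_n^2+\|U_2\|_n^2$. The matrix $A_{j+1}$ minimizes $\|A-K_j\|_F^2+\|A-\Gamma_j\|_F^2$ over $\mathcal A$. For any random $K'\in\mathcal K$ and $s\in[0,1]$, comparison with $A_j+s(K'-A_j)$ gives
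$$
f_{j+1}\le f_j-2s\langle U_1+U_2,A_j-K'\rangle_n+2s^2\|A_j-K'\|_n^2 .
$$
If $\|U_2\|_n\le\|U_1\|_n/2$, the choices $K'=K_j$ and $s=1/4$ give $f_{j+1}\le0.9f_j$.

Otherwise let $(\Gamma',K')$ attain the maximum defining $\eta(U_2)$. The projection inequalities give $\langle U_1,A_j-K'\rangle_n\ge0$ and $\langle U_2,A_j-\Gamma'\rangle_n\ge0$. By (S3),
$$
\langle U_1+U_2,A_j-K'\rangle_n\ge\eta(U_2)\ge c\|U_2\|_n-o(1).
$$
Also $\|A_j-K'\|_n\le4\Lambda$ and $\|U_2\|_n^2\ge f_j/5$. Taking $s$ to be a small fixed multiple of $\|U_2\|_n$ gives $f_{j+1}\le(1-c')f_j+o(1)$, with $c'>0$ independent of $j$. Since $\|\Gamma_j-K_j\|_n^2\le2f_j$, the lemma follows. $\square$

### S4. Exact correction

A small mean squared error still permits some wrong signs. The next lemma removes them. Its repeated truncation follows the idea of Lyubarskii & Vershynin (2010), with convergence obtained here from (S1).

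**Lemma S4.** *There is $C_*=C_*(\gamma)$ with the following property. Fix $0<\tau\le1\le L$, and let $R$ be $L$-regular with $\limsup\|R\|_n<\{\tau/(C_*L)\}^{24}$. Then, on $\mathcal G$,*
$$
R=PTP+aI+F,
$$
*where $T$ is symmetric, $\|T\|_{\rm op}\le C_*\tau n^{1/2}$, $a$ is nonrandom and $E(\|F\|_{\max}-2\tau)_+\to0$.*

*Proof.* **Step 1: one correction.** Suppose that $R$ is $L$-regular, $ER_{11}=0$ and $\|R_{12}\|_{(12)}\le x\tau$ with $x\le1$. Define $S_{ij}={\rm sgn}(R_{ij})(|R_{ij}|-\tau)_+$, and obtain $T$ by clipping the eigenvalues of $S$ at $\pm\tau n^{1/2}$. Both matrices are $L$-regular. Put
$$
R'=S-\gamma_n^{-2}PTP-aI,
$$
with $a$ chosen so that $ER'_{11}=0$. Then $R'$ is $CL$-regular. We show that, with $C$ depending only on $\gamma$,
$$
\max_{i,j}\|R'_{ij}\|_{(12)}\le CL\varepsilon,\qquad\varepsilon=x^3+(L/\tau)n^{-1/5}. \tag{S4}
$$

We need three estimates. First, let $\Delta$ be the largest number of entries of modulus at least $\tau$ in a row of $R$. Apply $z\mapsto\min\{1,(2|z|/\tau-1)_+\}$ to the entries of one row. The norm of the result is $2L/\tau$-Lipschitz and has mean square at most $1+n(2x)^{12}$. Concentration and a union bound over rows give
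$$
\|(\Delta/n)^{1/4}\|_{(24)}\le C\varepsilon. \tag{S5}
$$
Second, let $e_i$ be the $i$th coordinate vector. The variable $\|TPe_i\|$ is $CL$-Lipschitz. By equivariance its mean square is at most $E\|S\|_F^2/n\le n\tau^2x^{12}+L^2$. Hence
$$
\big\|\,\|TPe_i\|\,\big\|_{(12)}\le C\tau n^{1/2}\varepsilon. \tag{S6}
$$
Third, put $r_i=Pe_i-\gamma_ne_i$, so that $\|r_i\|\le1$. Since $EP=\gamma_nI$, concentration of the entries of $n^{1/2}P$ shows that $n^{1/4}\|r_i\|_4$ has bounded moments of every order.

Let a dot denote differentiation in a unit direction of $\omega$. Almost everywhere on $\mathcal G$,
$$
\gamma_n^2\dot R'=(\gamma_n^2\dot S-P\dot SP)+P(\dot S-\dot T)P-(\dot PTP+PT\dot P).
$$
We bound the $(i,j)$ entry of each term, uniformly in the direction.

The first has entry $-\gamma_ne_i^T\dot Sr_j-\gamma_nr_i^T\dot Se_j-r_i^T\dot Sr_j$. The matrix $\dot S$ is symmetric, has at most $\Delta$ nonzero entries per row, and satisfies $\|\dot S\|_F\le L$. Two applications of the Cauchy–Schwarz inequality give $|v^T\dot Sr_j|\le L\|v\|\Delta^{1/4}\|r_j\|_4$ for every $v$. The entry is thus at most $CL\Delta^{1/4}(\|r_i\|_4+\|r_j\|_4)$ in modulus.

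For the second, let $Q$ be the spectral projection of $S$ for eigenvalues of modulus at least $\tau n^{1/2}$. Under a perturbation of size $s$, the range of $S-T$ stays inside a spectral subspace at distance $O(s)$ from the range of $Q$. Its compression by $I-Q$ is therefore $O(s^2)$, so $(I-Q)(\dot S-\dot T)(I-Q)=0$. The entry is at most
$$
2L(\|QPe_i\|+\|QPe_j\|)\le2L(\|TPe_i\|+\|TPe_j\|)/(\tau n^{1/2}).
$$
The entry of the third term is at most $Cn^{-1/2}(\|TPe_i\|+\|TPe_j\|)$.

By (S5), (S6) and Hölder's inequality, $\|\nabla R'_{ij}\|$ has $L^{12}$-norm at most $CL\varepsilon$. Moreover, $E(PTP)$ is a combination of $I$ and $J$ with operator norm at most $\tau n^{1/2}$, so $|ER'_{12}|\le\tau x^{12}+C\tau n^{-1/2}$. Now (S1) proves (S4).

**Step 2: iteration.** Start from $R^{(0)}=R-(ER_{11})I$ and repeat the correction with $\tau_j=2^{-j}\tau$ and $L_j=C^jL$. Put $\beta=2C$ and $b_j=\beta^{j+1}L/\tau$. While $x_j\le1$, (S4) allows us to take
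$$
x_{j+1}=b_jx_j^3+b_j^2n^{-1/5}.
$$
For $j\le j_n=\lceil\log_2\log_2n\rceil$, the numbers $z_j=2\beta b_jx_j$ then satisfy
$$
z_{j+1}\le\max(z_j^2,\nu_n),\qquad\nu_n=n^{-1/5+o(1)}.
$$
Initially,
$$
\|R_{12}\|_{(12)}^{12}\le\|R_{12}\|_{(2)}\|R_{12}\|_{(22)}^{11}\le C\|R\|_nL^{11},
$$
so $z_0\le1/2$ if $C_*$ is large. By induction every $x_j\le1$ and $z_{j_n}\le\nu_n$. It follows that $E\|R^{(j_n)}\|_{\max}\le n^{1/6}\nu_n\to0$.

Summing the corrections gives
$$
R=P\Big(\gamma_n^{-2}\sum_{j<j_n}T^{(j)}\Big)P+aI+\sum_{j<j_n}(R^{(j)}-S^{(j)})+R^{(j_n)}.
$$
The lemma follows because $\|T^{(j)}\|_{\rm op}\le\tau_jn^{1/2}$ and $\|R^{(j)}-S^{(j)}\|_{\max}\le\tau_j$. $\square$

*Proof of Proposition S1.* Put $\kappa=\delta\min\{E\chi(g)_+,E\chi(g)_-\}$ and $\Lambda'=2\Lambda$. Let a bar denote conditional expectation given $(W,X,\Xi)$. Under this conditioning, $g_{ij}$ is a normal variable truncated at $\Phi^{-1}(\theta_{ij})$.

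If $w_{ij}=1$, then $l(g_{ij})=\delta\chi(g_{ij})_+$, whose conditional mean is at least $\kappa$. If $w_{ij}=0$, then $u(g_{ij})=-\delta\chi(g_{ij})_-$, whose conditional mean is at most $-\kappa$. Hence $\bar\Gamma_j=\Omega+bJ+aI$ with $\Omega$ and $b$ as required, and with $a=0$ in case (ii).

In case (ii), let $j\to\infty$ slowly enough that $\|\Gamma_j-K_j\|_n\to0$. Take $K=\bar K_j$. It lies in $\mathcal K$, which is convex and determined by $X$, and Jensen's inequality gives $\|\bar\Gamma_j-K\|_F=o_p(n)$.

In case (i), fix $\tau\le\min(\delta/C_*,\kappa/7)$. In Lemma S3 the error decays geometrically while the Lipschitz constant grows linearly. Lemma S4 therefore applies to $R=\Gamma_j-K_j$ for a large fixed $j$, and gives
$$
K_j+PTP=\Gamma_j-a'I-F.
$$
The left side is positive semidefinite with range in that of $P$, because $K_j\succeq\delta n^{1/2}P$. Let $K$ be its conditional expectation. By Markov's inequality, $\|\bar F\|_{\max}\le3\tau<\kappa/2$ with probability tending to one. $\square$

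### S5. Proofs of the main results

**Bounds on $e(\mathcal B)$.** With $b'=b$ in (S2),
$$
E(\xi-f)^2=(1-q_0)E(\xi-b)_+^2+q_1E(\xi+b)_+^2.
$$
The first-order condition for the minimum is $Ef=0$. Thus
$$
e(\mathbb R)\le h(q_1,1-q_0). \tag{S7}
$$
If $q_0=q_1=q<1/2$, the minimizer is positive, so also $e([0,\infty))\le h(q)$.

With $b=0$, choose $b'$ to minimize $Ef^2=q_0E(\xi-b')_+^2+(1-q_1)E(\xi+b')_+^2$. Again $Ef=0$, and $E(\xi f)=E\{(\xi-b')f\}=Ef^2$. Thus
$$
e(\{0\})\le1-h(q_0,1-q_1). \tag{S8}
$$

**Separability in Theorems 1 and 3.** By (S7), Proposition S1(i) applies with $\mathcal B=\mathbb R$. Its matrix $K$ can be written as $XBB^TX^T$, and
$$
\|B^TX_{ij}\|^2=K_{ii}+K_{jj}-2K_{ij}
$$
differs from $2a-2\Omega_{ij}$ by less than $2\kappa$. Hence (1) holds with $t=2a$.

**Separability in Theorem 2.** Code the communities by $\sigma_i=\pm1$, and let $D_\sigma={\rm diag}(\sigma)$. The signs $\sigma_i\sigma_jy_{ij}$ define a network with independent ${\rm Ber}(q)$ edges, independent of the standard normal matrix $D_\sigma X_0$. By (S8), Proposition S1(i) applies to these data with $\mathcal B=\{0\}$ when $\Psi(\gamma)>1-h(q)$. Conjugating its matrices by $D_\sigma$ gives the same conclusion for the original data, with $b=0$. The preceding paragraph then applies.

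**Strong overlap: the obstruction.** For Theorems 1 and 3, apply Proposition S1(ii) with $\mathcal B=\{0\}$, using (S8). For Theorem 2, apply it to the transformed data with $\mathcal B=[0,\infty)$, and conjugate by $D_\sigma$. In every case we obtain a zero-diagonal $\Omega$ with $\kappa\le y_{ij}\Omega_{ij}\le\Lambda'$ and
$$
\|\Omega+b\sigma\sigma^T-K\|_F=o_p(n),\qquad PKP\preceq0,\qquad\|K\|_{\rm op}\le\Lambda'n^{1/2},\qquad b\ge0. \tag{S9}
$$
The term in $\sigma$ is present only for Theorem 2, where $\sum_i\sigma_i=o_p(n)$.

**Strong overlap: an $\ell_1$ bound.** Let $\mathcal V$ be spanned by the indicators of the $k$ covariate classes and the columns of the noise matrix $\epsilon$. We claim that, for some $c_1>0$ and with probability tending to one,
$$
\|v\|_1\ge2c_1n^{1/2}\|v\|\qquad(v\in\mathcal V). \tag{S10}
$$
This is a form of Kashin's theorem. To verify it, condition on the labels, and let $\mathcal Z$ be the set of vectors orthogonal to the indicators with entries bounded by $2\lambda$ in modulus. Gordon's min–max inequality (Thrampoulidis et al., 2015) states that
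$$
{\rm pr}\Big(\min_{\|u\|=1}\max_{z\in\mathcal Z}z^T\epsilon u<x\Big)\le2\,{\rm pr}\Big\{\min_{\|u\|=1}\max_{z\in\mathcal Z}(g_1^Tz+\|z\|g_2^Tu)\le x\Big\},
$$
where $g_1,g_2$ are independent standard normal vectors. Choose $z$ by clipping $g_1$ at $\pm\lambda$ and centring within classes. For large fixed $\lambda$, with probability tending to one,
$$
g_1^Tz-\|z\|\|g_2\|>(1-\gamma^{1/2})n/2.
$$
Write $v=\epsilon u+v_0$, with $v_0$ constant on classes. Then $\|v\|_1\ge cn\|u\|\ge c'n^{1/2}\|\epsilon u\|$. Every class has size of order $n$, so also $n^{1/2}\|v_0\|\le C\|v_0\|_1\le C'\|v\|_1$. This proves (S10).

Since $\mathcal V$ contains the constant vectors, (S10) and the Cauchy–Schwarz inequality give
$$
\sum_{i\in\mathcal T}|v_i-x|\ge c_1n^{1/2}\|v\| \tag{S11}
$$
for every centred $v\in\mathcal V$, every $x\in\mathbb R$, and every node set with $|\mathcal T^c|\le c_1^2n$.

**Strong overlap: counting errors.** Put $q_*=\min(q_0,1-q_1)$, or $q_*=q$ for Theorem 2. By Hoeffding's inequality and a union bound, every node set $\mathcal S$ contains at least $q_*|\mathcal S|^2-o_p(n^2)$ ordered pairs of each sign, uniformly in $\mathcal S$. This settles the case $B=0$, $t\ne0$.

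For $B\ne0$, let $N$ be the Gram matrix of the centred vectors $B^TX_i$, and rescale $(B,t)$ so that $\|N\|_F=n$. With $a_i=N_{ii}/2-t/4$, put
$$
D_{ij}=N_{ij}-a_i-a_j=(t-\|B^TX_{ij}\|^2)/2.
$$
Let $\nu n^2$ be the number of ordered pairs with $y_{ij}D_{ij}<0$. Fix $\varepsilon>0$ so small that $3\varepsilon\le c_1^2$ and $\Lambda'(6\varepsilon)^{1/2}\le\kappa c_1^2/8$, and define $m>0$ by $m^2=2/(q_*\varepsilon^2)$. All error terms below are uniform in $(B,t)$.

Suppose first that more than $\varepsilon n$ nodes have $|a_i|>m$. At least $\varepsilon n/2$ of these $a_i$ have the same sign. On pairs of such nodes $D_{ij}$ has the opposite sign, except possibly for the at most $n^2/(4m^2)$ pairs with $|N_{ij}|\ge2m$. Hence $\nu\ge q_*\varepsilon^2/8-o_p(1)$.

Otherwise there is a set $\mathcal T$ on which $|a_i|\le m$, with $|\mathcal T^c|\le3\varepsilon n$. For Theorem 2 we choose it so that also $\sum_{i\in\mathcal T}\sigma_i=0$. We apply (S11) twice, as in the tensor argument of Indyk & Szarek (2010). For $j,j'\in\mathcal T$ and an auxiliary standard normal vector $z$,
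$$
\sum_{i\in\mathcal T}(|D_{ij}|+|D_{ij'}|)\ge c_1n^{1/2}\|N(e_j-e_{j'})\|\ge c_1n^{1/2}E_z|(Nz)_j-(Nz)_{j'}| .
$$
Sum over $j$, apply (S11) to $Nz$, and average over $j'$. Since $E_z\|Nz\|\ge\|N\|_F/2$, this gives
$$
\sum_{i,j\in\mathcal T}|D_{ij}|\ge c_1^2n^2/4.
$$
The diagonal contributes $O(n^{3/2})$ to this sum, and the pairs with $y_{ij}D_{ij}<0$ contribute at most $(\nu^{1/2}+2m\nu)n^2$. Therefore
$$
n^{-2}\sum_{i,j\in\mathcal T}\Omega_{ij}D_{ij}\ge\kappa c_1^2/4-2\Lambda'(\nu^{1/2}+2m\nu)-o(1). \tag{S12}
$$

For an upper bound, the range of $P$ has codimension at most $2k$ in $\mathcal V$. Thus $N-PNP$ has rank at most $4k$ and Frobenius norm at most $n$. As $N\succeq0$, (S9) gives ${\rm tr}(\Omega N)\le o_p(n^2)$.

Also by (S9), $\|\Omega1_{\mathcal T}\|=o_p(n^{3/2})$, so the terms $a_i+a_j$ contribute $o_p(n^2)$ to the sum in (S12). The pairs outside $\mathcal T\times\mathcal T$ contribute at most $\Lambda'(6\varepsilon)^{1/2}n^2$ in modulus to ${\rm tr}(\Omega N)$. The left side of (S12) is therefore at most $\kappa c_1^2/8+o_p(1)$.

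It follows that $\nu$ is bounded away from zero in both cases. This completes the proofs of Theorems 1–3. $\square$

*Proof of Corollary 1.* If (1) holds, scaling $(BB^T,t)$ sends the likelihood to one, a value that is not attained. Under strong overlap, put $M=BB^T$. The negative loglikelihood is at least
$$
\sum_{i<j}\{y_{ij}(t-X_{ij}^TMX_{ij})\}_- .
$$
This function is continuous, positively homogeneous, and positive away from the origin on the closed cone $\{(M,t):M\succeq0\}$. The negative loglikelihood thus has compact sublevel sets and attains its minimum. $\square$

*Proof of Proposition 1.* Let $\mathcal K_0$ consist of the matrices with $\|K\|_{\rm op}\le\Lambda n^{1/2}$ that satisfy $K=PKP$ in case (i), or $PKP=0$ in case (ii). In Lemma S2, replace $x_\gamma$ by $0$ and $A^+$ by $PAP$. The limits displayed there then hold with $\gamma^2$ in place of $\Psi(\gamma)$. Lemmas S3 and S4 are unchanged. In the overlap argument, $PKP=0$ and $b=0$, so $N$ need not be positive semidefinite. $\square$
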